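# Sharp excitation thresholds for the full-numerator SRIVC estimator under discrete-time feedback and white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem for the simplified refined instrumental variable method (SRIVC) under a discrete-time controller assumes a bound on the modified normal matrix and the convergence of the iterations. We determine how much excitation makes these hypotheses unnecessary near the true parameter, for all stabilizing controllers at once. We consider stable, strictly proper plants of order $n$ sampled without pole aliasing, models of numerator degree $n-1$, zero-order-hold prefilters and white output noise. Let $\rho$ be a lower bound on the spectrum of the reference-driven input divided by the noise variance. The asymptotic normal matrix at the true parameter is non-singular in every such loop if and only if $\rho\sigma_n^2\ge 1/8$, where $\sigma_n$ is the smallest Hankel singular value of the sampled plant. For local convergence, the threshold tends to $\rho\sigma_n^2=1/2$ as the sampling period decreases, for every plant. We find it exactly for sums of real exponentials of one sign at any sampling period, and for plants with a simple $\sigma_n$ at small sampling periods. Below it, we construct open sets of loops in which the iterations fail to converge near the true parameter from almost every initial model.

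## 1. Introduction

Refined instrumental variable methods compute a continuous-time model by solving a sequence of linear problems, each built from the previous estimate [2]. Their statistical theory describes the limit of this sequence. Before applying it, one needs to know that the linear problems are solvable and that their solutions converge.

Both questions have mostly been studied in open loop. Discrete-time results are given in [6] for bootstrap instrumental variables and in [7] for the Steiglitz–McBride method. Continuous-time refined methods are treated in [5] and [3]. The local convergence argument of [3] linearizes the iteration and discards a term because the input and the noise are uncorrelated. The same argument is invoked in [4] for the closed-loop variant CLSRIVC, whose instrument depends only on the reference. The recent open-loop study [8] identifies the criterion minimized by the discrete-time iteration, assuming that it converges.

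The closest work is that of González, Pan, Rojas and Welsh [1]. In their Setting 2, SRIVC is applied directly to a loop with a discrete-time controller. For white noise and a strictly proper loop they obtain generic consistency under two further hypotheses [1, Sec. 5.1]. One is a sufficient norm inequality for the normal matrix, and the other is convergence of the iterations. In this setting the term discarded in [3] is present, because the controller carries past noise into the instrument. This term leaves the true parameter a fixed point, but it can make that fixed point unstable.

We solve the resulting worst-case problem over controllers and references, under the assumptions listed in the abstract. The contributions are the following:

- We confine the eigenvalues that govern the iteration to an explicit region determined by two Hankel matrices of the plant. Every real point of this region is attained by an explicit loop (Theorem 1).
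- We obtain the necessary and sufficient excitation level for the normal matrix at the true parameter to be non-singular in all loops (Corollary 1).
- We prove local consistency without either hypothesis of [1] above one excitation level, and construct open sets of non-convergent loops below another (Theorem 2). The levels coincide for the two classes of plants named in the abstract, and they have the same fast-sampling limit for every plant (Theorem 3).
- We show by example that the norm inequality of [1] does not imply local convergence, however large the ratio of reference variance to noise variance (Section 6).

The proofs use several classical ideas. The upper bound relies on the energy-delay property of minimum-phase sequences [12]. The construction uses Sarason's interpolation theorem [10] to obtain an all-pass ratio of singular vectors, as in Adamjan–Arov–Krein theory [11]. The passage from an unstable eigenvalue to a null set of initial points follows the pattern of [13]. Hankel singular values have also been used to bound the undermodeling error of the Steiglitz–McBride method [9], which is a different question.

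Section 2 describes the loop and Section 3 the estimator. Sections 4 and 5 analyze the normal matrix and the iterations. Section 6 contains examples, and Section 7 concludes.

## 2. Closed-loop setting

Let $p$ be the derivative operator and $t_k=kh$. The plant is $G^*(p)=B^*(p)/A^*(p)$, with impulse response $g$. The model polynomials are
$$A(p)=a_np^n+\dots+a_1p+1,\qquad B(p)=b_{n-1}p^{n-1}+\dots+b_0 .$$
Their coefficients form $\theta=(a,b)\in\mathbb R^{2n}$, whose true value is $\theta^*$.

**Assumption 1.** The plant is strictly proper and asymptotically stable, with $A^*,B^*$ coprime and $\deg A^*=n\ge1$. Every pole $\lambda$ satisfies $|\operatorname{Im}\lambda|<\pi/h$.

The plant may have any relative degree, but all $n$ numerator coefficients are estimated.

We write discrete-time transfer functions in the delay variable $\zeta=q^{-1}$. The zero-order-hold (ZOH) equivalent of $K(p)$ is $\mathcal Z[K]$, and $G_0=\mathcal Z[G^*]$. With a controller $C_{\rm d}$, reference $r$ and output noise $v$, the sampled signals satisfy
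$$u=\tilde r-Qv,\qquad y=G_0u+v,\qquad \tilde r=Qr,\qquad Q=\frac{C_{\rm d}}{1+G_0C_{\rm d}} .$$
Since $G_0$ is stable and strictly causal, every stable, causal, real rational $Q$ comes from an internally stabilizing controller, namely $C_{\rm d}=Q/(1-G_0Q)$.

**Assumption 2.** The controller is real rational, causal and internally stabilizing. The processes $r$ and $v$ are zero-mean, independent, and jointly stationary and ergodic. The noise is white with variance $\sigma_v^2>0$, and $r$ has a bounded spectral density.

For $\rho>0$, let $\mathcal E(\rho)$ be the class of loops that satisfy Assumption 2 and
$$\Phi_{\tilde r}(\omega)\ge\rho\,\sigma_v^2\quad\text{for almost every }\omega .$$
Spectra are normalized so that $\Phi_v=\sigma_v^2$. The input spectrum is $\Phi_u=\Phi_{\tilde r}+\sigma_v^2|Q|^2$.

Our results involve the ZOH and impulse-invariant discretizations of the plant,
$$G_0=\sum_{k\ge1}\Big(\int_{(k-1)h}^{kh}g(t)\,dt\Big)\zeta^k,\qquad G_1=\sum_{k\ge1}h\,g(kh)\,\zeta^k .$$
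Let $H_0,H_1$ be their infinite Hankel matrices, whose $(i,j)$ entries are the coefficients of $\zeta^{i+j-1}$. With $\sigma_n$ denoting the $n$th largest singular value, define
$$\gamma(\nu)=\sigma_n(H_0-\nu H_1),\qquad \nu\in\mathbb C .$$
Thus $\gamma(0)$ is the smallest Hankel singular value of the sampled plant. Its continuous-time counterpart is denoted by $\sigma_n(G^*)$.

## 3. The SRIVC estimator

For $x\in\mathbb C^{2n}$, write $x=(\alpha,\beta)$ and identify the two parts with the polynomials $\alpha(p)=\sum_{i=1}^n\alpha_ip^i$ and $\beta(p)=\sum_{i=0}^{n-1}\beta_ip^i$. The filtered regressor, instrument and output are defined by
$$x^\top\varphi_f=\mathcal Z\Big[\frac\beta A\Big]u-\mathcal Z\Big[\frac\alpha A\Big]y,\qquad x^\top\hat\varphi_f=\mathcal Z\Big[\frac{\beta A-\alpha B}{A^2}\Big]u,\qquad y_f=\mathcal Z\Big[\frac1A\Big]y .$$
All prefilters start from rest. The residual is $\varepsilon=y_f-\varphi_f^\top\theta=y-\mathcal Z[B/A]u$, and $\hat\varphi_f=-\partial\varepsilon/\partial\theta$. Put
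$$\mathbf R_N(\theta)=\frac1N\sum_{k=1}^N\hat\varphi_f(t_k)\varphi_f^\top(t_k),\qquad \mathbf f_N(\theta)=\frac1N\sum_{k=1}^N\hat\varphi_f(t_k)\varepsilon(t_k).$$
We study
$$\theta_{j+1}=\mathcal M_N(\theta_j):=\theta_j+\eta\,\mathbf R_N(\theta_j)^{-1}\mathbf f_N(\theta_j),\qquad 0<\eta\le1. \tag{1}$$
SRIVC is the case $\eta=1$, and smaller steps give its damped version. A step is defined when $A_j$ is Hurwitz of degree $n$ and $\mathbf R_N(\theta_j)$ is non-singular.

**Definition 1 (Local consistency).** The iteration is *locally consistent* if $\theta^*$ has a neighborhood $\mathcal U$ such that the following holds almost surely. For all large $N$, the iterates from every $\theta_1\in\mathcal U$ are defined and converge geometrically to a common limit $\bar\theta^N$, and $\bar\theta^N\to\theta^*$.

**Definition 2 (Avoidance).** The iteration *avoids* $\theta^*$ if $\theta^*$ has a neighborhood $\mathcal U$ such that the following holds almost surely. For all large $N$, the points $\theta_1\in\mathbb R^{2n}$ whose iterates are all defined and eventually remain in $\mathcal U$ form a Lebesgue null set.

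At $\theta=\theta^*$ and in stationarity, let
$$\mathbf R=\mathbb E\{\hat\varphi_f\varphi_f^\top\},\qquad \mathbf P=\mathbb E\{\hat\varphi_f\hat\varphi_f^\top\}.$$
The matrix $\mathbf R$ is the modified normal matrix. We show below that $\mathbf P$ is positive definite in $\mathcal E(\rho)$. The last $n$ entries of $\varphi_f$ and $\hat\varphi_f$ agree, so
$$\mathbf P^{-1}\mathbf R=\begin{bmatrix}\mathbf\Lambda&0\\ *&\mathbf I\end{bmatrix} \tag{2}$$
for a real $n\times n$ matrix $\mathbf\Lambda$. Its eigenvalues govern both the solvability and the convergence of (1).

## 4. Analysis of the modified normal matrix

We work in $L^2$ of the unit circle, with $\langle X,Z\rangle=\frac1{2\pi}\int X\bar Z\,d\omega$. The projection onto the Hardy space $H^2$ of causal functions is $P_+$. A function in $H^\infty$ is *inner* if it has modulus one on the circle. We will repeatedly use
$$P_+(\bar\psi P_+X)=P_+(\bar\psi X),\qquad \psi\in H^\infty. \tag{3}$$

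Let $\lambda_1,\dots,\lambda_n$ be the plant poles. Put $D(\zeta)=\prod_i(1-e^{\lambda_ih}\zeta)$, and let $V=\zeta^nD(1/\zeta)/D(\zeta)$, which is inner. For $j=1,2$, define
$$\mathcal K_j=H^2\ominus V^jH^2=\{f/D^j:\ \deg f\le jn-1\}.$$
Then $\mathcal K_2=\mathcal K_1\oplus V\mathcal K_1$. The map $\Pi X=P_+(\bar VX)$ sends $X_1+VX_2$ to $X_2$ for $X_1,X_2\in\mathcal K_1$. Since $G_0,G_1\in\zeta\mathcal K_1$, the formula
$$T_\nu F=\Pi\big((G_0-\nu G_1)F\big)$$
defines an operator on $\mathcal K_1$.

**Lemma 1.** *Under Assumption 1, the following statements hold.*

1. *The smallest singular value of $T_\nu$ is $\gamma(\nu)$. For each $\psi\in H^\infty$, the map $F\mapsto P_+(\bar\psi F)$ preserves $\mathcal K_1$ and commutes with $T_\nu$.*
2. *The zeros of $\gamma$ are the numbers $\ell_i=\int_0^1e^{-\lambda_ihs}ds$. None of them lies in $(-\infty,1]$.*

*Proof.* Write $G_0-\nu G_1=\zeta f/D$ with $\deg f\le n-1$. Then $\bar V(G_0-\nu G_1)=\zeta^{1-n}f(\zeta)/D(1/\zeta)$ is the conjugate of an $H^\infty$ function. Invariance of $\mathcal K_1$ follows from $\psi VH^2\subset VH^2$, and commutation follows from (3).

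Let $H^2_-=L^2\ominus H^2=\bar V\mathcal K_1\oplus\bar VH^2_-$. The operator $X\mapsto P_+((G_0-\nu G_1)X)$ on $H^2_-$ has matrix $H_0-\nu H_1$. It vanishes on $\bar VH^2_-$ and sends $\bar VF$ to $T_\nu F$. This proves Statement 1.

A pole $\lambda_i$ of multiplicity $d$ contributes to $g$ a leading term $c\,t^{d-1}e^{\lambda_it}$ with $c\ne0$. The corresponding leading term in the $k$th coefficient of $G_0-\nu G_1$ is $ch(\ell_i-\nu)(kh)^{d-1}e^{\lambda_ikh}$. Distinct poles give distinct values of $e^{\lambda_ih}$. Hence $H_0-\nu H_1$ has rank $n$ exactly when $\nu\ne\ell_i$ for all $i$. A real pole has $\ell_i>1$. A non-real pole has $\operatorname{Im}\ell_i\neq0$, because $\sin(hs\operatorname{Im}\lambda_i)$ keeps one sign for $0<s\le1$. ∎

The next lemma expresses the eigenvalue problem for $\mathbf\Lambda$ in these spaces.

**Lemma 2.** *Under Assumption 1, consider a loop in $\mathcal E(\rho)$. Then $\mathbf P$ is positive definite, and $\nu$ is an eigenvalue of $\mathbf\Lambda$ if and only if there are $F\in\mathcal K_1\setminus\{0\}$ and $X\in\mathcal K_2$ such that*
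$$\Pi X=T_\nu F,\qquad \langle\Phi_uX,Z\rangle=\sigma_v^2\langle F,QZ\rangle\quad\text{for all }Z\in\mathcal K_2. \tag{4}$$

*Proof.* Define $\Psi_x,\Xi_x\in\mathcal K_2$ and $F_\alpha\in\mathcal K_1$ by
$$\zeta\Psi_x=\mathcal Z\Big[\frac{\beta A^*-\alpha B^*}{A^{*2}}\Big],\qquad \zeta\Xi_x=\mathcal Z\Big[\frac\beta{A^*}\Big]-\mathcal Z\Big[\frac\alpha{A^*}\Big]G_0,\qquad \zeta F_\alpha=\mathcal Z\Big[\frac\alpha{A^*}\Big]-\frac{\alpha_n}{a_n^*}.$$

The map $\mathcal Z$ is injective on proper functions with denominator $A^{*2}$. Indeed, their step responses are exponential polynomials whose distinct exponents remain distinct modulo $2\pi i/h$. Also, $\beta A^*=\alpha B^*$ forces $x=0$, by coprimeness and $\alpha(0)=0$. Counting dimensions, $x\mapsto\Psi_x$ is a bijection onto $\mathcal K_2$, while $\alpha\mapsto F_\alpha$ and $\beta\mapsto\Psi_{(0,\beta)}$ are bijections onto $\mathcal K_1$.

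We claim that
$$\Pi\Xi_x=-\Pi(G_0F_\alpha),\qquad \Pi\Psi_x=-\Pi(G_1F_\alpha). \tag{5}$$
The first identity is immediate, since $\Pi$ vanishes on $\mathcal K_1$. The second is continuous in the coefficients of $A^*$, so it suffices to prove it for simple poles.

Let $c_i$ and $d_i$ be the residues of $G^*$ and $\alpha/A^*$ at $\lambda_i$. Put $z_i=e^{\lambda_ih}$ and $k_i=(z_i-1)/\lambda_i$. Then $\mathcal Z[(p-\lambda_i)^{-1}]=k_i\zeta/(1-z_i\zeta)$, and differentiating in $\lambda_i$ gives the equivalent of a double pole. Consequently,
$$\Psi_x+\sum_i\frac{hc_id_ik_iz_i\zeta}{(1-z_i\zeta)^2}\in\mathcal K_1,\qquad F_\alpha=\sum_i\frac{d_ik_i}{1-z_i\zeta},\qquad G_1=\sum_i\frac{hc_iz_i\zeta}{1-z_i\zeta}.$$
The cross terms of $G_1F_\alpha$ lie in $\mathcal K_1$, which proves (5).

At $\theta^*$ we have $x^\top\hat\varphi_f=\zeta\Psi_xu$ and $x^\top\varphi_f=\zeta\Xi_xu-(\alpha_n/a_n^*+\zeta F_\alpha)v$. Since $u=\tilde r-Qv$ and $v$ is white, for real $x'$ we obtain
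$$x'^\top\mathbf Px=\langle\Phi_u\Psi_x,\Psi_{x'}\rangle,\qquad x'^\top\mathbf Rx=\langle\Phi_u\Xi_x,\Psi_{x'}\rangle+\sigma_v^2\langle F_\alpha,Q\Psi_{x'}\rangle. \tag{6}$$
In particular, $\mathbf P$ is positive definite.

By (2), $\mathbf\Lambda\alpha=\nu\alpha$ holds if and only if $\mathbf R(\alpha,0)=\mathbf P(\nu\alpha,\beta)$ for some $\beta$. By (6), this is the second equation of (4) with $F=F_\alpha$ and $X=\Psi_{(\nu\alpha,\beta)}-\Xi_{(\alpha,0)}$. By (5), this $X$ ranges over all solutions of $\Pi X=T_\nu F_\alpha$ in $\mathcal K_2$ as $\beta$ varies. ∎

**Remark 1.** The last term of (6) is the correlation created by feedback. Let $\mathbf\Lambda_0$ be the matrix obtained in (2) when this term is deleted. The same proof applies with zero on the right of the second equation of (4), which forces $X=0$. Hence the eigenvalues of $\mathbf\Lambda_0$ are the numbers $\ell_i$.

We now determine how far feedback can move these eigenvalues.

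**Theorem 1.** *Suppose Assumption 1 holds, and let $\rho>0$.*

1. *For every loop in $\mathcal E(\rho)$, every eigenvalue $\nu$ of $\mathbf\Lambda$ satisfies*
$$8\rho\,\gamma(\nu)^2<1. \tag{7}$$
2. *Every real $\nu$ satisfying (7) is an eigenvalue of $\mathbf\Lambda$ for some loop in $\mathcal E(\rho)$. The loop can be chosen so that $\Phi_{\tilde r}\equiv\rho\sigma_v^2$ and $Q$ has no zeros on the unit circle.*

*Proof of Statement 1.* We may assume $\gamma:=\gamma(\nu)>0$. Take $F,X$ as in (4). Then $X\ne0$, because $T_\nu F\ne0$.

Reflecting the zeros of $X$ that lie in the open unit disk gives $X=UO$, where $U$ is a finite Blaschke product and $O\in\mathcal K_2$ has no zeros in the open disk. Put $F'=P_+(\bar UF)\in\mathcal K_1$. By Lemma 1 and (3),
$$T_\nu F'=P_+(\bar U\,\Pi X)=\Pi O .$$
Lemma 3 in the Appendix therefore gives
$$\gamma\|F'\|\le\|\Pi O\|\le\|O\|/\sqrt2 .$$
Now take $Z=X$ in (4). Since $|X|=|O|$ on the circle,
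$$
\begin{aligned}
2\sqrt\rho\,\|O\|\|QO\|&\le\rho\|O\|^2+\|QO\|^2\le\sigma_v^{-2}\langle\Phi_uX,X\rangle\\
&=\langle F',QO\rangle\le\|F'\|\|QO\|\le\frac{\|O\|\|QO\|}{\sqrt2\,\gamma}.
\end{aligned}\tag{8}
$$
Every loop in $\mathcal E(\rho)$ has $Q\ne0$, so $8\rho\gamma^2\le1$.

If equality held, the Cauchy–Schwarz step would make $F'$ a non-zero multiple of $QO$. The function $F'$ has at most $n-1$ zeros on the circle, and $Q$ has no poles there. Thus $O$ would have at most $n-1$ zeros on the circle. By Lemma 3, the last inequality in (8) would then be strict, a contradiction. ∎

*Proof of Statement 2.* We specify $Q$, and take independent Gaussian signals with $\Phi_r=\rho\sigma_v^2/|Q|^2$.

If $\gamma:=\gamma(\nu)=0$, take $Q=V$, $X=0$ and a non-zero $F\in\ker T_\nu$. Then (4) holds because $F\perp VH^2$.

Suppose $\gamma>0$. Since $\nu$ is real, there are unit vectors $F,Y\in\mathcal K_1$ with real coefficients such that $T_\nu F=\gamma Y$ and $T_\nu^*Y=\gamma F$.

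We first show that $Y/F$ is inner. Let $P_1$ be the projection onto $\mathcal K_1$. Sarason's theorem [10, Thm. 1] states that an operator on $\mathcal K_1$ commuting with $f\mapsto P_1(\zeta f)$ has the form $f\mapsto P_1(Uf)$, with $U\in H^\infty$ and $\|U\|_\infty$ equal to the norm of the operator. Taking adjoints in Lemma 1 with $\psi=\zeta$ shows that this applies to $\gamma(T_\nu^*)^{-1}$, which has norm one and sends $F$ to $Y$. Hence
$$1=\|Y\|=\|P_1(UF)\|\le\|UF\|\le1 .$$
It follows that $UF=Y$ and $|U|=1$ on the circle. So $U$ is a real rational inner function.

Put $\Theta=VU$. Then $F$ and $\Theta F=VY$ lie in $\mathcal K_2$. For $j\ge2$ we have $\Theta^jF\in V^2H^2$, and for $j\le-1$ we have $\Theta^jF\in H^2_-$. If $P_2$ is the projection onto $\mathcal K_2$, every summable sequence $(w_j)$ therefore satisfies
$$P_2\Big(\sum_{j\in\mathbb Z}w_j\Theta^jF\Big)=w_0F+w_1\Theta F. \tag{9}$$

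By (7), there is $\tau\in(0,1)$ with $8\tau/(9-\tau^2)=\gamma\sqrt{8\rho}$. Choose
$$Q=\frac{c}{1+\tau\Theta},\qquad c=\sqrt{2\rho}. \tag{10}$$
This function is stable and has no zeros on the circle. We have $\Phi_u=\sigma_v^2\sum_jm_j\Theta^j$, where
$$m_0=\frac{\rho(3-\tau^2)}{1-\tau^2},\qquad m_1=m_{-1}=-\frac{2\rho\tau}{1-\tau^2}.$$
Let $X=\gamma(\Theta-m_0/m_1)F$, so that $\Pi X=\gamma Y=T_\nu F$. By (9),
$$P_2(\Phi_uX)=\sigma_v^2\gamma\,\frac{m_0^2-m_1^2}{|m_1|}F,\qquad P_2(\bar QF)=cF. \tag{11}$$
The choice of $\tau$ gives
$$\gamma\,\frac{m_0^2-m_1^2}{|m_1|}=\frac{\gamma\rho(9-\tau^2)}{2\tau}=c .$$
Thus (4) holds, and Lemma 2 completes the proof. ∎

**Corollary 1.** *Under Assumption 1, $\mathbf R$ is non-singular for every loop in $\mathcal E(\rho)$ if and only if*
$$\rho\,\sigma_n(H_0)^2\ge\tfrac18 .$$

*Proof.* By (2), $\det\mathbf R=\det\mathbf P\det\mathbf\Lambda$. Apply Theorem 1 with $\nu=0$. ∎

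## 5. Analysis of the SRIVC iterations

### 5.1 Local consistency and its failure

Define
$$\gamma_\eta=\inf_{\operatorname{Re}\nu\le\eta/2}\gamma(\nu).$$

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\rho>0$ and $\eta\in(0,1]$.*

1. *If $8\rho\gamma_\eta^2\ge1$, then (1) is locally consistent for every loop in $\mathcal E(\rho)$.*
2. *If $8\rho\gamma(\eta/2)^2<1$, then (1) avoids $\theta^*$ for some loop in $\mathcal E(\rho)$ whose reference is white noise passed through a stable rational filter. Membership in $\mathcal E(\rho)$ and avoidance both persist under small changes of $\sigma_v^2$ and of the coefficients of the plant, controller and reference filter.*

*Proof of Statement 1.* Consider first any loop in $\mathcal E(\rho)$ with $\mathbf R$ non-singular. By Lemma 4 in the Appendix, $\mathcal M_N$ converges almost surely in $C^1$ near $\theta^*$ to a map $\mathcal M$ with
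$$\mathcal M(\theta^*)=\theta^*,\qquad \mathcal M'(\theta^*)=\mathbf I-\eta\mathbf R^{-1}\mathbf P .$$
By (2), the eigenvalues of this Jacobian are $1-\eta$ and the numbers $1-\eta/\nu$, where $\nu$ ranges over the eigenvalues of $\mathbf\Lambda$. The modulus of $1-\eta/\nu$ is less than one if $\operatorname{Re}\nu>\eta/2$, and greater than one if $\operatorname{Re}\nu<\eta/2$.

If $8\rho\gamma_\eta^2\ge1$, Theorem 1 excludes all eigenvalues with $\operatorname{Re}\nu\le\eta/2$. Hence $\mathbf R$ is non-singular and $\mathcal M'(\theta^*)$ has spectral radius less than one. In a suitable norm there are then a closed ball $\mathcal U$ around $\theta^*$ and a constant $k<1$ such that, almost surely, $\|\mathcal M_N'\|\le k$ on $\mathcal U$ for large $N$.

Since $\mathcal M_N(\theta^*)\to\theta^*$, the map $\mathcal M_N$ is eventually a contraction of $\mathcal U$ into itself. Its fixed point satisfies
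$$\|\bar\theta^N-\theta^*\|\le\frac{\|\mathcal M_N(\theta^*)-\theta^*\|}{1-k}\to0 .\qquad∎$$

*Proof of Statement 2.* By continuity of $\gamma$, there are $\rho'>\rho$ and a real $\nu<\eta/2$ with $8\rho'\gamma(\nu)^2<1$. Take the loop given by Theorem 1 for $\rho'$ and $\nu$, with its $Q$ and $\mathbf\Lambda$.

For $0<s\le1$, replace $Q$ by $sQ$ and choose the reference so that
$$\Phi_{\tilde r}=\sigma_v^2\big(\rho'+(1-s^2)|Q|^2\big).$$
The reference spectrum is rational, positive and bounded, and $\Phi_u$ is unchanged. By (6), the new matrix is $\mathbf\Lambda_s=\mathbf\Lambda_0+s(\mathbf\Lambda-\mathbf\Lambda_0)$.

Both $\det\mathbf\Lambda_s$ and $\det(\mathbf\Lambda_s-\eta\mathbf I)$ are polynomials in $s$. They are non-zero at $s=0$ by Remark 1 and Lemma 1. For $s<1$ close enough to one, we therefore have the following:

- neither $0$ nor $\eta$ is an eigenvalue of $\mathbf\Lambda_s$;
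- some eigenvalue has real part less than $\eta/2$;
- $\min_\omega\Phi_{\tilde r}>\rho\sigma_v^2$.

Lemma 5 in the Appendix gives avoidance. These three conditions, Assumption 1 and internal stability are all open in the stated parameters. ∎

**Remark 2.** Requiring a white reference costs at most a factor of two in Statement 2. In (10), take $c=\tau/(2\gamma)$, and let $r$ be white with variance $\sigma_v^2$. Then $m_0=2c^2/(1-\tau^2)$ and $m_1=-\tau m_0$, so (11) again gives (4). Moreover,
$$\Phi_{\tilde r}/\sigma_v^2\ge c^2/(1+\tau)^2\to1/(16\gamma^2)\quad\text{as }\tau\to1 .$$
Scaling $Q$ at fixed $\Phi_u$ keeps the reference white. Hence avoidance occurs with a white reference whenever $16\rho\gamma(\eta/2)^2<1$.

### 5.2 The exact threshold

The two statements of Theorem 2 are complementary when the infimum defining $\gamma_\eta$ is attained at $\eta/2$.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\eta\in(0,1]$.*

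1. *Assume either that*

   *(a) the poles of $G^*$ are real and simple, with residues of one sign, or that*

   *(b) $n\ge2$, $\sigma_{n-1}(G^*)>\sigma_n(G^*)$, and $h$ is below a positive bound depending only on $G^*$ and $\eta$.*

   *Then (1) is locally consistent for every loop in $\mathcal E(\rho)$ if and only if*
$$\rho\ \ge\ \frac1{8\,\sigma_n\big(H_0-\frac\eta2H_1\big)^2}. \tag{12}$$
2. *For every plant, $\gamma_\eta$ and $\gamma(\eta/2)$ both tend to $(1-\eta/2)\sigma_n(G^*)$ as $h\to0$. Consequently, for all small $h$, Statement 1 of Theorem 2 applies if*
$$\rho\,\sigma_n(G^*)^2>\frac1{2(2-\eta)^2},$$
*and Statement 2 applies if the reverse strict inequality holds.*

*Proof.* We begin with Statement 2. Put $E=H_1-H_0$. The norm of a Hankel matrix is at most the $\ell^1$ norm of its defining sequence, so
$$\|E\|\le h\int_0^\infty|\dot g(t)|\,dt .$$
For a minimal realization $g(t)=\mathbf ce^{\mathbf At}\mathbf b$, the non-zero squared singular values of $H_1$ are the eigenvalues of
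$$\Big(h\sum_{k\ge1}e^{\mathbf Akh}\mathbf b\mathbf b^\top e^{\mathbf A^\top kh}\Big)\Big(h\sum_{k\ge0}e^{\mathbf A^\top kh}\mathbf c^\top\mathbf ce^{\mathbf Akh}\Big).$$
The factors are Riemann sums of the continuous-time Gramians, so $\sigma_i(H_1)\to\sigma_i(G^*)$ for $i\le n$. Since $H_0-\nu H_1=(1-\nu)H_1-E$, we have
$$\big|\gamma(\nu)-|1-\nu|\,\sigma_n(H_1)\big|\le\|E\|\quad\text{for all }\nu .$$
This proves Statement 2.

For Statement 1, it suffices by Theorem 2 to show that $\gamma_\eta=\gamma(\eta/2)>0$. The matrices $H_0,H_1$ are real symmetric, and their ranges lie in the $n$-dimensional space of coefficient sequences of $\mathcal K_1$. We regard them as real symmetric $n\times n$ matrices on that space. Put $K=H_0-\frac\eta2H_1$ and $\mu=\sigma_n(K)=\gamma(\eta/2)$.

*Case (a).* Changing signs if needed, let the residues $c_i$ be positive. With $z_i=e^{\lambda_ih}$ and $\mathbf z_i=(1,z_i,z_i^2,\dots)^\top$,
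$$H_1=\sum_ihc_iz_i\,\mathbf z_i\mathbf z_i^\top,\qquad K=\sum_ihc_iz_i\big(\ell_i-\tfrac\eta2\big)\mathbf z_i\mathbf z_i^\top .$$
Both are positive definite, since $\ell_i>1$. For a unit vector $x$ and $\operatorname{Re}\nu\le\eta/2$,
$$\|(H_0-\nu H_1)x\|\ge\operatorname{Re}\,x^*(H_0-\nu H_1)x\ge x^*Kx\ge\mu .$$

*Case (b).* As $h\to0$, both $\mu$ and $\delta=\sigma_{n-1}(K)^2-\mu^2$ have positive limits, while $\epsilon=\|KE\|\to0$. Take $h$ so small that $\mu,\delta>0$ and
$$2\epsilon+4\epsilon^2/\delta\le\mu^2 .$$
Write $\nu=\frac\eta2-(1-\frac\eta2)w$ with $\operatorname{Re}w\ge0$, and put $\xi=w/(1+w)$. Then
$$H_0-\nu H_1=\frac{K+\xi E}{1-\xi},\qquad |\xi|^2\le\operatorname{Re}\xi,\qquad |1-\xi|^2\le1-\operatorname{Re}\xi .$$

Decompose a unit vector orthogonally as $x=x_0+x'$, where $x_0$ is a complex multiple of the real eigenvector of $K^2$ for $\mu^2$. Then $\|Kx\|^2\ge\mu^2+\delta\|x'\|^2$. Since $x_0^*KEx_0$ is real, we also have $|\operatorname{Im}x^*KEx|\le2\epsilon\|x'\|$. Therefore
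$$
\begin{aligned}
\|(K+\xi E)x\|^2&\ge\mu^2+\delta\|x'\|^2-2\epsilon\operatorname{Re}\xi-4\epsilon|\xi|\,\|x'\|\\
&\ge\mu^2-(2\epsilon+4\epsilon^2/\delta)\operatorname{Re}\xi\ \ge\ \mu^2|1-\xi|^2 .
\end{aligned}
$$
Thus $\gamma(\nu)\ge\mu$, as required. ∎

For SRIVC itself, the fast-sampling threshold is $\rho\,\sigma_n(G^*)^2=1/2$. Damping lowers the constant towards $1/8$, but no fixed step in $(0,1]$ takes it further.

**Remark 3.** At $\theta^*$, the CLSRIVC instrument of [1, Sec. 5.2] is $\zeta\Psi_x\tilde r$. For that estimator, (6) holds with $\Phi_{\tilde r}$ in place of $\Phi_u$ and without the last term. By Remark 1, its eigenvalues are the $\ell_i$, whose real parts exceed $\eta/2$ whenever $\gamma_\eta>0$. In cases (a) and (b), the instability below (12) is therefore caused by the noise in the SRIVC instrument.

## 6. Examples

The numbers in this section are evaluations of closed-form expressions.

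### 6.1 The threshold for a first-order plant

Let $G^*(p)=b/(ap+1)$ and $z=e^{-h/a}$. Then
$$\gamma(\nu)=\frac{|b|\,|1-z-\nu hz/a|}{1-z^2}.$$
By Theorem 3, at any sampling period SRIVC is locally consistent throughout $\mathcal E(\rho)$ exactly when
$$\rho\ge\frac{(1-z^2)^2}{2b^2(2-2z-hz/a)^2}.$$
The right-hand side tends to $2/b^2$ as $h\to0$.

### 6.2 The norm inequality does not imply convergence

As the threshold is approached, $\tau\to1$ and the loop (10) becomes lightly damped. The next example shows that avoidance also occurs with a large stability margin, and under the norm inequality of [1].

Take $h=0.1$, $z=e^{-h}$ and
$$G^*(p)=\frac b{p+1},\qquad b=\frac{2(1-z^2)}{hz}\approx4.007 .$$
Let $r$ be white, with any variance $\sigma_r^2$ such that $\kappa=\sigma_v^2/(\sigma_r^2+\sigma_v^2)\le0.01$. Choose the first-order controller given by
$$Q=\frac c{1-0.9V},\qquad V=\frac{\zeta-z}{1-z\zeta},\qquad c=-\frac{19\kappa}{30}.$$
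This is a weak positive feedback, with $\|G_0Q\|_\infty\le10b|c|<0.26$.

Put $f=(1-z)/(1-z\zeta)$ and $\ell=(e^h-1)/h\approx1.0517$. Direct computation gives
$$\Psi_{(1,0)}=-2(1-V)f,\qquad \Xi_{(1,0)}=\ell\,\Psi_{(1,0)},\qquad \Psi_{(0,1)}=\Xi_{(0,1)}=f,$$
and $F_\alpha=-f$ for $\alpha(p)=p$. The functions $V^jf$ are orthogonal, and $\Phi_u=m\sum_j0.9^{|j|}V^j$ with $\sigma_v^2c/m=-0.3$. In units of $m\|f\|^2$, formula (6) yields
$$\mathbf P=\begin{bmatrix}0.8&-0.2\\-0.2&1\end{bmatrix},\qquad \mathbf R=\begin{bmatrix}0.8\ell-0.6&-0.2\\0.3-0.2\ell&1\end{bmatrix}.$$
Hence $\mathbf\Lambda=\ell-27/38\approx0.341$, and the SRIVC Jacobian has the eigenvalue $1-1/\mathbf\Lambda\approx-1.93$. By Lemma 5, SRIVC avoids $\theta^*$.

The inequality of [1, Sec. 5.1] has the form $\|\mathbf R-\mathbf M\|_2<\sigma_{\min}(\mathbf M)$. At $\theta^*$, the matrix $\mathbf M$ is the reference-driven part of $\mathbf P$ plus the numerator block of its noise-driven part. Here $\mathbf M=\mathbf P-\kappa\mathbf P'$, where $\mathbf P'$ is $\mathbf P$ with its $(2,2)$ entry set to zero. We have
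$$\|\mathbf P'\|_2<1,\qquad \|\mathbf R-\mathbf P\|_2<0.63,\qquad \sigma_{\min}(\mathbf P)=0.9-\sqrt{0.05}>0.67 .$$
Therefore
$$\|\mathbf R-\mathbf M\|_2<0.64<0.66<\sigma_{\min}(\mathbf M).$$

The inequality holds at $\theta^*$ and, by continuity, nearby. So the convergence hypothesis of [1] cannot be dropped, even when $\sigma_r^2/\sigma_v^2$ is arbitrarily large. This agrees with Theorem 2, since the excitation that reaches the plant, $\Phi_{\tilde r}/\sigma_v^2$, is only of order $\kappa$.

## 7. Conclusions

For full-numerator models and white output noise, the worst effect of a discrete-time controller on SRIVC near the true parameter is measured by a Hankel singular value. The normal matrix is non-singular in all loops exactly when $\rho\sigma_n(H_0)^2\ge1/8$. Under fast sampling, local convergence in all loops requires four times this excitation. Below the convergence threshold, there are open sets of loops in which almost no initial model leads to a limit near the true parameter.

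The convergence guarantees are local. Outside cases (a) and (b) of Theorem 3, we have not shown that the two bounds of Theorem 2 coincide at a fixed sampling period. Models with fewer numerator coefficients are not covered.

## Appendix

The first lemma is a form of the energy-delay property [12].

**Lemma 3.** *Let $O\in\mathcal K_2$ have no zeros in the open unit disk. Then $\|\Pi O\|^2\le\|O\|^2/2$. The inequality is strict unless $O$ has at least $n$ zeros on the circle, counted with multiplicity.*

*Proof.* Write $O=o/D^2=O_1+VO_2$ with $O_1,O_2\in\mathcal K_1$. The map $f\mapsto f^\#=V\bar\zeta\bar f$ preserves $\mathcal K_1$ and its norm. Put
$$\tilde O=V^2\bar\zeta\bar O=O_2^\#+VO_1^\# .$$
The quotient $U=\tilde O/O=\zeta^{2n-1}\bar o/o$ is a Blaschke product of degree $2n-1-k$, where $k$ is the number of zeros of $o$ on the circle. By (3),
$$O_2=P_+(\bar V\bar U\tilde O)=P_+(\bar UO_1^\#).$$
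Thus $\|O_2\|\le\|O_1\|$, which is the stated inequality.

Equality forces $O_1^\#=UO_2\ne0$. A non-zero element of $\mathcal K_1$ has at most $n-1$ zeros in the disk. Hence $2n-1-k\le n-1$, that is, $k\ge n$. ∎

**Lemma 4.** *Suppose Assumptions 1 and 2 hold and $\mathbf R$ is non-singular. Almost surely, $\mathcal M_N$ converges in $C^1$ on a fixed neighborhood of $\theta^*$ to a deterministic map $\mathcal M$ with $\mathcal M(\theta^*)=\theta^*$ and $\mathcal M'(\theta^*)=\mathbf I-\eta\mathbf R^{-1}\mathbf P$.*

*Proof.* On a small compact neighborhood of $\theta^*$, the impulse responses of all prefilters and their $\theta$-derivatives have a common geometrically decaying bound. Each entry of $\mathbf R_N$, $\mathbf f_N$ and their derivatives is thus a double series of sample lag products of $(u,y)$, with coefficients dominated by a summable array.

Each sample lag product converges almost surely by ergodicity. All of them are bounded by the convergent sequence $N^{-1}\sum_{k\le N}(u(t_k)^2+y(t_k)^2)$. Dominated convergence gives $C^1$ convergence to the stationary expectations.

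The instrument depends only on past inputs, so it is uncorrelated with the current noise sample for every $\theta$. The limit of $\mathbf f_N$ is therefore
$$\mathbf f(\theta)=\mathbb E\{\hat\varphi_f\,(G_0-\mathcal Z[B/A])u\}.$$
It satisfies $\mathbf f(\theta^*)=0$ and $\mathbf f'(\theta^*)=-\mathbf P$, and the claim follows from (1). ∎

**Lemma 5.** *Under Assumption 1, consider a loop in $\mathcal E(\rho)$. Suppose that neither $0$ nor $\eta$ is an eigenvalue of $\mathbf\Lambda$, and that some eigenvalue has real part less than $\eta/2$. Then (1) avoids $\theta^*$.*

*Proof.* We first reduce to the denominator. The instrument is a square Sylvester matrix times $\chi=(\mathcal Z[p^i/A^2]u)_{i=0}^{2n-1}$. Whenever a step is defined, this matrix cancels and
$$\mathcal M_N(\theta)=(1-\eta)\theta+\eta\Big(\sum_k\chi\varphi_f^\top\Big)^{-1}\sum_k\chi y_f .$$
The signals $\chi,\varphi_f,y_f$ do not depend on $b$. So the denominator follows its own recursion $a_{j+1}=\mathcal S_N(a_j)$. By Lemma 4 and (2), $\mathcal S_N$ converges in $C^1$ near $a^*$ to a map whose Jacobian at $a^*$ is $\mathbf J=\mathbf I-\eta\mathbf\Lambda^{-1}$. This matrix is invertible and has an eigenvalue of modulus greater than one.

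Split $\mathbb R^n=E_+\oplus E_-$ into the invariant subspaces for the eigenvalues of modulus greater than one and at most one. Choose norms on them and constants $1<k_1<k_2$ such that $\mathbf J$ expands $E_+$ by at least $k_2$ and $E_-$ by at most $k_1$. Use the maximum of the two norms on $\mathbb R^n$, and fix $0<\delta<(k_2-k_1)/2$. There is a closed ball $\mathcal B$ around $a^*$ such that, almost surely for large $N$,
$$\|\mathcal S_N'-\mathbf J\|\le\delta\ \text{ on }\mathcal B,\qquad \det\mathcal S_N'(a^*)\ne0 .$$

Suppose the difference $d=d_++d_-$ of two points of $\mathcal B$ satisfies $\|d_+\|\ge\|d_-\|$. The difference $d'$ of their images then satisfies
$$\|d'_+\|\ge(k_2-\delta)\|d_+\|\ge(k_1+\delta)\|d_+\|\ge\|d'_-\| .$$
As $k_2-\delta>1$, two distinct points of this kind cannot both have orbits that stay in $\mathcal B$. The closed set $\mathcal L_N$ of points whose orbits stay in $\mathcal B$ thus meets each translate of $E_+$ at most once. By Fubini's theorem, $\mathcal L_N$ is null.

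Finally, the entries of $\mathcal S_N$ are ratios of real analytic functions on the connected open set of Hurwitz denominators of degree $n$. Since $\det\mathcal S_N'(a^*)\neq0$, the critical set of $\mathcal S_N$ is null. Elsewhere in its domain $\mathcal S_N$ is a local diffeomorphism, so preimages of null sets are null.

Hence $\bigcup_{j\ge0}\mathcal S_N^{-j}(\mathcal L_N)$ is null. It contains the initial denominator of every run that eventually remains in $\mathcal U=\mathcal B\times\mathbb R^n$. ∎
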